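\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hol}{\mathcal{H}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Sobolev Extrapolation Bounds for Neural Operators
with an Application to Burgers' Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

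\begin{abstract}
Neural operators are commonly trained on one Gaussian random field and then
applied to inputs that are rougher, smoother or larger. The two input laws are
then mutually singular, so no density ratio carries an error bound from one to
the other. We determine how much accuracy survives when the target and the
model are bounded holomorphic operators. First, if the training field has
Sobolev regularity $s$ in dimension $d$, a model with in-distribution error
$\eps$ has error at most $\eps^{\gamma-o(1)}$ on typical samples of a field of
regularity $s'$, where $\gamma=\min\{s,s'\}/(s+d/4)$. This exponent is sharp,
even when the test field is just a rescaling of the training field. It is one
case of an inequality for shifts of mean and covariance that continues the
Cameron--Martin and Feldman--H\'ajek theorems into the singular range. We also
find the sharp exponent when a physical parameter changes at the same time. We
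then determine the minimax error of predicting on an $H^r$-ball from $n$
training samples, at every noise level and up to a factor $n^{o(1)}$. With
exact data it is $n^{-r/d}$ for all $s\ge r$, so smooth training data lose
nothing in rate. With noisy data there is a unique best training regularity,
$s=(2r-d+\sqrt{4r^2+d^2})/4$. The hypotheses hold for the viscous Burgers'
operator and for norm-bounded Fourier neural operators of any width.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} neural operators, operator learning, Sobolev
spaces, extrapolation, Gaussian measures, minimax rates, Burgers' equation

\section{Introduction}
Neural operators are validated on their training distribution but are often
used outside it. \citet{hao} trains Fourier neural operators
(FNOs; \citealp{li}) on smooth initial conditions for the viscous Burgers'
equation and reports very small $H^1$-errors. That paper closes by asking how
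Sobolev regularity affects generalization to rougher initial conditions and to
other viscosities. The first question has a difficulty that is special to
function spaces. Two Gaussian fields of different regularity, or merely of
different amplitude, are mutually singular. The test inputs lie in a set to
which the training law gives probability zero.

Let $\G:\X\to\Y$ be the target operator, $\widehat\G$ a model, and $\mu$ the
law of the training inputs. We look for the largest exponent $\gamma$ such that
\[
 \|\G(u)-\widehat\G(u)\|\lesssim
 \Big(\int\|\G-\widehat\G\|\,d\mu\Big)^{\gamma-o(1)}
 \qquad\text{for typical test inputs }u.
\]
Its reciprocal is a transfer exponent in the spirit of \citet{hanneke}.
Lipschitz continuity is too weak for such power laws
(Remark~\ref{rem:scope}). We assume holomorphy, which holds for many PDE
solution operators and is the usual source of algebraic rates in operator
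learning \citep{cohendevore,hsz}.

For Lipschitz operators, out-of-distribution bounds contain a Wasserstein
distance between the input laws \citep{guerra}, which does not shrink as the
model improves. Rates under a change of input law are known for linear
operators \citep{dehoop}, where rougher training data help. In finite
dimensions there are sharp extrapolation bounds for analytic functions
\citep{demanet} and transfer inequalities for polynomials \citep{kalavasis}.
The closest recent works are \citet{abw}, on stable extrapolation in
high-dimensional function and operator learning, and \citet{hwz}, on minimax
bounds for learning holomorphic operators. \citet{bfn} ask for minimax rates
that track the noise level. To our knowledge, sharp exponents for nonlinear
operators under a singular change of Gaussian input law have not been found
before. Our contributions are:

\begin{enumerate}
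\item \textbf{A sharp extrapolation inequality.} If the training field has
regularity $s$, the mean is shifted at regularity $r$, and the covariance is
shifted at regularity $q$, then the exponent is
\begin{equation}\label{eq:gamma}
 \gamma=\min\Big\{1,\ \frac{r}{s+d/2},\ \frac{q}{s+d/4}\Big\}
\end{equation}
(Theorems~\ref{thm:main} and~\ref{thm:sharp}). The inequality applies to a
model however it was trained.
\item \textbf{A rule for simultaneous shifts.} If the viscosity also leaves its
training range, the exponent is the minimum of the two separate exponents,
rather than their product (Theorem~\ref{thm:param}).
\item \textbf{Minimax rates outside the training distribution,} for all noise
levels including zero (Theorem~\ref{thm:minimax}). These identify the best
regularity for the training field.
\end{enumerate}

The term $d/4$ is a nonlinear effect. The energy of a Gaussian field in a band
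of $N$ high modes is constant up to a relative fluctuation $N^{-1/2}$. A model
can therefore replace this energy by its mean, as a turbulence closure does, at
little cost in distribution. A change of spectrum exposes the whole
substitution. Our main theorem shows that, for centered fields, no holomorphic
error behaves worse. The same fluctuation produces the exponents with
denominator $4s+d$ in nonparametric testing \citep{ingster}.

\section{Sobolev Spaces and Distribution Shift}
Here we specify the input laws and the operators, and record the classical
change of measure on which the proofs rest. Other standard tools are stated in
Appendix~\ref{app:tools}.

\subsection{Problem Setup}\label{sec:setup}
Let $\X$ be $L^2(\mathbb T^d)$ or its mean-zero subspace, with real Fourier
basis $(\phi_j)_{j\ge1}$ ordered by frequency. Put
$u_j=\langle u,\phi_j\rangle$ and $\Lambda\phi_j=j^{-1}\phi_j$. We use the norm
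$\|u\|_{H^r}=\|\Lambda^{-r/d}u\|$, which is equivalent to the usual one. The
output space $\Y$ is any nonzero separable Hilbert space, for example $H^t$.
The letter $C$ denotes constants that may change from line to line.

The training law is a \emph{field of regularity} $s>0$, by which we mean
\[
 \mu=\Nor(0,\Sigma),\qquad \Sigma\phi_j=\lambda_j^2\phi_j,\qquad
 \lambda_j\asymp j^{-s/d-1/2}.
\]
Its samples belong to $H^t$ exactly when $t<s$. The test law is a Gaussian
measure $\mu'=\Nor(m,\Sigma')$ such that, for some $r,q,A>0$,
\begin{equation}\label{eq:shift}
 \|m\|_{H^r}\le A,\qquad
 -A^2\Lambda^{2q/d+1}\le\Sigma'-\Sigma\le A^2\Lambda^{2q/d+1}.
\end{equation}
The covariance $\Sigma'$ need not commute with $\Sigma$ and may be degenerate.
In particular, a point mass at $m$ satisfies \eqref{eq:shift} with $q=s$ and a
suitable $A$. In proofs we write $a=s/d$, $b=r/d$ and $c=q/d$.

Let $S$ be a Borel subset of the ball of radius $R$ in $\X$, and let $S_\rho$
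be its open $\rho$-neighborhood in the complexification $\X_{\mathbb C}$. We
write $\Hol(S_\rho)$ for the bounded holomorphic maps
$F:S_\rho\to\Y_{\mathbb C}$ that are real at real points, and set
\[
 M(F)=\sup_{S_\rho}\|F\|,\qquad
 \eps(F)=\int_{S_\rho\cap\X}\|F\|\,d\mu .
\]
In applications $F=\G-\widehat\G$. Then $\eps(F)$ is at most the
root-mean-square error of the model under $\mu$.

All results also hold with $H^{s_0}$ as the base space in place of $L^2$. In
the basis $j^{-s_0/d}\phi_j$, this just replaces $s,r,q$ by
$s-s_0,\,r-s_0,\,q-s_0$, which must be positive.

\subsection{Change of Measure via the Feldman--H\'ajek Theorem}
Two Gaussian measures are equivalent when the shift of the mean lies in the
Cameron--Martin space and the relative change of covariance is a small
Hilbert--Schmidt operator \citep{bogachev}. Under \eqref{eq:shift}, the
corresponding thresholds are $r=s+d/2$ and $q=s+d/4$. We need the following
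standard quantitative form.

\begin{theorem}[Feldman--H\'ajek]\label{thm:fh}
Let $k\ge2$, $h=\Sigma^{1/2}x$ and $\Gamma=\Sigma^{1/2}B\Sigma^{1/2}$, where
$x\in\X$, $B\ge0$ and $\|B\|_{\rm HS}\le1/(2k)$. Then every Borel function
$g:\X\to[0,1]$ satisfies
\[
 \int g\,d\Nor(h,\Sigma+\Gamma)\le
 e^{1+k\|x\|^2}\Big(\int g\,d\mu\Big)^{1-1/k}.
\]
\end{theorem}

\begin{proof}
In whitened coordinates that diagonalize $B$, the density $f$ with respect to
$\mu$ is the product of the densities of $\Nor(x_j,1+\beta_j)$ with respect to
$\Nor(0,1)$. The $k$-th moment of the $j$-th factor is
\[
 (1+\beta_j)^{-\frac{k-1}2}\big(1-(k-1)\beta_j\big)^{-\frac12}
 \exp\frac{k(k-1)x_j^2}{2(1-(k-1)\beta_j)}
 \le \exp\big(k^2\beta_j^2+k^2x_j^2\big).
\]
Thus $\|f\|_{L^k(\mu)}\le e^{1+k\|x\|^2}$. Apply H\"older's inequality and
$g^{k/(k-1)}\le g$.
\end{proof}

\section{Quantitative Extrapolation Bounds for Operator Learning}
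Below the two thresholds there is in general no density. The next theorem shows
that a holomorphic error still keeps a fixed fraction of its digits of
accuracy.

\begin{theorem}[Extrapolation inequality]\label{thm:main}
Let $\gamma$ be given by \eqref{eq:gamma}, and let $0<\theta<\gamma$ and
$0<p<1$. There is a constant $C$, depending only on
$\mu,d,r,q,A,R,\rho,\theta,p$, such that for every $\mu'$ satisfying
\eqref{eq:shift} and every $F\in\Hol(S_\rho)$,
\begin{equation}\label{eq:main}
 \mu'\Big\{u\in S:\ \|F(u)\|>C\,M(F)^{1-\theta}\eps(F)^\theta\Big\}\le p .
\end{equation}
\end{theorem}

The proof represents a test input as a training input plus an independent
\emph{complex} perturbation. It then interpolates in the regularity of this
perturbation. When the perturbation is barely in $L^2$, we use the bound
$M(F)$. When it is smooth, we use Theorem~\ref{thm:fh}.

\begin{proof}
Normalize $M(F)=1$, and let $\eps\in(0,1]$ be any upper bound for $\eps(F)$.
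Fix $\theta_1\in(\theta,\gamma)$ and put
\[
 \beta_1=a+\tfrac12,\qquad \beta_2=a+\tfrac14,\qquad
 \delta=\min\{b-\beta_1\theta_1,\ c-\beta_2\theta_1\}>0.
\]
Choose $k,T\ge2$ so large that
\begin{equation}\label{eq:kT}
 \Big(1-\frac1k\Big)\Big(1-\frac4\pi\arctan\frac1T\Big)\ge\frac{\theta}{\theta_1},
\end{equation}
and set $\eta=\rho/(8(1+T))$. Let $P$ be the projection onto the first $J$
coordinates, and let $Q=I-P$. The integer $J$ will be large, depending only on
the quantities listed in the theorem.

\emph{Step 1: splitting the covariances.}
Define
\[
 \Sigma_1=Q\min\{\Sigma,A^2\Lambda^{2c+1}\},\qquad
 \Sigma_0=Q\Sigma-\Sigma_1,\qquad \Sigma_2=Q\Sigma'Q-\Sigma_0,
\]
where the minimum of two diagonal operators is taken entrywise. If $c\le a$,
enlarge $A$ so that $\Sigma_0=0$. If $c>a$, take $J$ so large that
$\Sigma_1=A^2Q\Lambda^{2c+1}$. In both cases \eqref{eq:shift} gives
\begin{equation}\label{eq:cov}
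 \Sigma_0\ge0,\qquad 0\le\Sigma_1,\Sigma_2\le2A^2Q\Lambda^{2c+1}.
\end{equation}
Take independent centered Gaussian vectors $V_0,V_2$ with covariances
$\Sigma_0,\Sigma_2$. Construct $U\sim\mu'$ by setting $QU=Qm+V_0+V_2$ and
drawing $PU$ from its conditional law given $QU$. Independently of these and of
each other, take $V_1,V_1'\sim\Nor(0,\Sigma_1)$ and a vector $Z=Z_1+iZ_2$
uniform in the ball of radius $\eta$ of $P\X_{\mathbb C}$. Consider the events
\[
 E_1=\{U\in S,\ \|\Lambda^{-\beta_2\theta_1}V_2\|\le\eta\},\qquad
 E_2=\{\|\Lambda^{-\beta_2\theta_1}(V_1+iV_1')\|\le\eta\},
\]
and let $E=E_1\cap E_2$. By \eqref{eq:cov}, both norms have second moment at
most $4A^2\sum_{j>J}j^{-1-2\delta}$. For large $J$ we therefore have
\begin{equation}\label{eq:events}
 \Prob(\{U\in S\}\setminus E_1)\le\frac p2,\qquad \Prob(E_2)\ge\frac12,\qquad
 \|\Lambda^{-\beta_1\theta_1}Qm\|\le AJ^{-\delta}\le\eta .
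\end{equation}

\emph{Step 2: an analytic family of inputs.}
For $\re z\ge0$ define
\begin{align*}
 \Delta(z)&=\Lambda^{\beta_1(z-\theta_1)}Qm
            +\Lambda^{\beta_2(z-\theta_1)}(V_2+iV_1'),\\
 w(z)&=PU+Z+V_0+V_1+\Delta(z).
\end{align*}
On $E$ we have $\|\Delta(z)\|\le3\eta$. Since
$w(z)-U=Z+V_1+\Delta(z)-Qm-V_2$, it follows that
\begin{equation}\label{eq:near}
 \|w(z)-U\|\le7\eta\qquad\text{on }E .
\end{equation}
Hence $\Psi(z)=\mathbf 1_E\,F(w(z))$ is well defined. As a function with
values in $L^1(\Prob;\Y_{\mathbb C})$, it is continuous for $\re z\ge0$,
holomorphic for $\re z>0$, and bounded by $1$.

\emph{Step 3: the line $\re z=1$.}
Fix $z$ on this line. For complex $t$ with $|t|\le T$, put
$y_t=\re w(z)+t\im w(z)$, so that $y_i=w(z)$. By \eqref{eq:near} and the choice
of $\eta$, we have $y_t\in S_\rho$ on $E$.

Suppose first that $t$ is real. Then
\[
 Py_t=PU+Z_1+tZ_2,\qquad Qy_t=V_0+V_1+H,\qquad
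 H=\re\Delta(z)+t\im\Delta(z).
\]
The vector $V_0+V_1$ has law $\Nor(0,Q\Sigma)$ and is independent of $H$.
Moreover,
\[
 H=\Lambda^{\beta_1(1-\theta_1)}D_1Qm
   +\Lambda^{\beta_2(1-\theta_1)}(D_2V_2+D_3V_1'),
\]
where $D_1,D_2,D_3$ are real diagonal operators of norm at most $2T$. So
$H\sim\Nor(h,\Gamma)$, and \eqref{eq:cov} and \eqref{eq:events} give
\[
 \|\Sigma^{-1/2}h\|\le CT\eta,\qquad
 0\le\Sigma^{-1/2}\Gamma\Sigma^{-1/2}
 \le CT^2A^2Q\Lambda^{2\beta_2(1-\theta_1)+2c-2a}
 \le CT^2A^2Q\Lambda^{\frac12+2\delta}.
\]
Here $C$ depends only on $\mu$. The Hilbert--Schmidt norm of the last operator
tends to zero as $J\to\infty$. We now fix $J$ so that it is at most $1/(2k)$.

Let $g=\|F\|$ on $S_\rho\cap\X$ and $g=0$ elsewhere. The vector $Z_1+tZ_2$ is
independent of $(PU,Qy_t)$. It has the law of $\sqrt{1+t^2}\,Z_1$, so its
Lebesgue density on $P\X$ is bounded uniformly in $t$. On the other hand, the
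density of $\Nor(0,P\Sigma)$ is bounded below on the ball of radius $R+\rho$.
These facts and Theorem~\ref{thm:fh} yield
\[
 \E\,\mathbf 1_E\|F(y_t)\|\le\E\,g(y_t)
 \le C\,\E\int_{P\X}g(x+Qy_t)\,dx
 \le C\int g\,d\Nor(h,\Sigma+\Gamma)\le C\eps^{1-1/k}.
\]
The function $t\mapsto\mathbf 1_EF(y_t)\in L^1(\Prob;\Y_{\mathbb C})$ is
holomorphic and bounded by $1$ on the disc $|t|\le T$. We have just bounded it
on the real diameter. The two-constants theorem at $t=i$ and \eqref{eq:kT} give
\begin{equation}\label{eq:line}
 \|\Psi(z)\|_{L^1}\le C\eps^{\theta/\theta_1}\qquad\text{whenever }\re z=1 .
\end{equation}

\emph{Step 4: the point $z=\theta_1$.}
Here $w(\theta_1)=U+\Xi$, where $\Xi=Z+V_1+iV_1'$ is independent of $(U,V_2)$.
Multiplication of $\Xi$ by a unit complex number preserves both its law and the
event $E_2$. On $E$, the mean value property expresses $F(U)$ as the average of
$F(U+e^{i\alpha}\Xi)$ over $\alpha\in[0,2\pi]$. Therefore
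\begin{equation}\label{eq:mean}
 \Prob(E_2)\,\E\,\mathbf 1_{E_1}\|F(U)\|\le\|\Psi(\theta_1)\|_{L^1}.
\end{equation}

\emph{Conclusion.}
The three-lines theorem and \eqref{eq:line} give
$\|\Psi(\theta_1)\|_{L^1}\le C\eps^\theta$. Now \eqref{eq:mean},
\eqref{eq:events} and Markov's inequality prove \eqref{eq:main}.
\end{proof}

\noindent
Taking $\mu'$ to be a point mass gives a bound with no exceptional set. For
every $u\in S$ with $\|u\|_{H^r}\le A$,
\begin{equation}\label{eq:point}
 \|F(u)\|\le C\,M(F)^{1-\theta}\eps(F)^\theta
 \qquad\text{if }\ 0<\theta<\gamma_r:=
 \min\Big\{\frac r{s+d/2},\ \frac s{s+d/4}\Big\}.
\end{equation}
Table~\ref{tab:exp} lists the main special cases. The next theorem shows that
each entry is optimal.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
test inputs & sharp exponent\\
\midrule
a rougher field, of regularity $s'<s$ & $s'/(s+d/4)$\\
a smoother field, of regularity $s'>s$ & $s/(s+d/4)$\\
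the training field times a positive constant other than $1$ & $s/(s+d/4)$\\
the training field plus a profile from an $H^r$-ball & $\min\{1,\ r/(s+d/2)\}$\\
every element of an $H^r$-ball & $\gamma_r$\\
\bottomrule
\end{tabular}
\caption{Extrapolation exponents for a training field of regularity $s$. They
do not depend on the amplitudes or on the radius of holomorphy.}
\label{tab:exp}
\end{table}

\begin{theorem}[Sharpness]\label{thm:sharp}
In each of the following cases there are real polynomials $f_N$ of degree at
most two, uniformly bounded on $S_\rho$, such that $\int f_N\,d\mu=0$ and
$\eps_N:=\|f_N\|_{L^2(\mu)}\to0$.
\begin{enumerate}
\item[(i)] Let $q<s+d/4$ and $\mu'=\Nor(0,\operatorname{diag}\tau_j^2)$, where
$|\tau_j^2-\lambda_j^2|\asymp j^{-2q/d-1}$ for large $j$. Then
$|f_N|\ge C^{-1}\eps_N^{q/(s+d/4)}$ with $\mu'$-probability tending to one.
\item[(ii)] Let $r<s+d/2$ and $\mu_N'=\Nor(AN^{-r/d}\phi_N,\Sigma')$, where
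$\Sigma'\in\{0,\Sigma\}$. Then $|f_N|\ge C^{-1}\eps_N^{r/(s+d/2)}$ with
$\mu_N'$-probability tending to one.
\end{enumerate}
Consequently, Theorem~\ref{thm:main} fails for every $\theta>\gamma$.
\end{theorem}

\begin{proof}
For (i), take
\[
 f_N(u)=\sum_{N<j\le2N}\operatorname{sign}(\tau_j^2-\lambda_j^2)\,
 (u_j^2-\lambda_j^2).
\]
Then $\eps_N\asymp N^{-2a-1/2}$. Under $\mu'$ the mean of $f_N$ is of order
$N^{-2c}\asymp\eps_N^{c/(a+1/4)}$. Its standard deviation is
$O(N^{-2a-1/2}+N^{-2c-1/2})=o(N^{-2c})$, so Chebyshev's inequality applies.

For (ii), take $f_N(u)=u_N$. Then $\eps_N\asymp N^{-a-1/2}$. Under $\mu'_N$ the
mean is $AN^{-b}$ and the standard deviation is at most $\eps_N=o(N^{-b})$.

For the last assertion, let $S$ be a ball about the origin, let $p$ be small,
and take $F=f_N\psi$ with a unit vector $\psi\in\Y$. Exponents above $1$ are
excluded by $F(u)=u_N\psi$ and $\mu'=\mu$.
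\end{proof}

\noindent
These examples can be added to any target $\G$, so the exponents are sharp for
each fixed target. Linear errors behave better. For linear $F$ and diagonal
$\Sigma'$ we have $\int\|F\|^2d\mu'=\sum_j\tau_j^2\|F\phi_j\|^2$. Splitting this
sum at one index gives the exponents $s'/s$, $1$ and $1$ in the first three
rows of Table~\ref{tab:exp}.

\begin{remark}[Scope of the inequality]\label{rem:scope}
Holomorphy cannot be replaced by Lipschitz continuity. The function
$(\delta-\|u\|)_+$ equals $\delta$ at the origin, while its $\mu$-integral is
$O(\delta^k)$ for every $k$.

Nor can typical test error be replaced by mean-square test error. The function
$F(u)=\exp(-e^{x-u_j})$ is bounded by $1$ on the whole tube
$\|\im u\|<\pi/2$. As $x\to\infty$, the logarithms of its norms in $L^2(\mu)$
and $L^2(\mu')$ are asymptotic to $-x^2/(4\lambda_j^2)$ and
$-x^2/(4\tau_j^2)$. For a rougher test field, the resulting exponent
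$\lambda_j^2/\tau_j^2$ tends to zero as $j\to\infty$.
\end{remark}

\section{Extrapolation to Other Viscosities}
Now let the operator depend on a parameter $\nu$, which during training ranges
over a compact interval $I$ of positive length. Let $\Omega\supset I$ be a
Jordan domain in $\mathbb C$, symmetric about the real axis. Let $\omega$ be
the continuous function that equals $1$ on $I$, equals $0$ on $\partial\Omega$,
and is harmonic in $\Omega\setminus I$.

Extrapolating first in $\nu$ and then in $u$ gives the exponent
$\gamma\,\omega(\nu_*)$ at a new value $\nu_*$. The true exponent is better,
as in the product property of relative extremal functions \citep{edigarian}.

\begin{theorem}[Simultaneous shifts]\label{thm:param}
Let $F$ be holomorphic and bounded by $M$ on $S_\rho\times\Omega$, and suppose
$\eps(F(\cdot,\nu))\le\eps$ for all $\nu\in I$. Let
$\nu_*\in\Omega\cap\mathbb R$, $0<p<1$ and
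$0<\theta<\min\{\gamma,\omega(\nu_*)\}$. Then, under \eqref{eq:shift},
\[
 \mu'\big\{u\in S:\ \|F(u,\nu_*)\|>CM^{1-\theta}\eps^\theta\big\}\le p,
\]
with $C$ independent of $F$, $M$ and $\eps$. The statement fails for
$\theta>\min\{\gamma,\omega(\nu_*)\}$.
\end{theorem}

\begin{proof}
We may assume $M=1$, $0<\eps\le1$ and $\nu_*\notin I$. Run the proof of
Theorem~\ref{thm:main} with $\theta<\theta_1<\min\{\gamma,\omega(\nu_*)\}$. The
function $\Psi(z,\nu)=\mathbf 1_EF(w(z),\nu)$ is holomorphic and bounded by $1$
on $\{\re z>0\}\times\Omega$, and it satisfies \eqref{eq:line} for $\nu\in I$.

Choose $\omega_0\in(0,\omega(\nu_*))$ so that
$\chi=(\omega-\omega_0)/(1-\omega_0)$ satisfies $\chi(\nu_*)=\theta_1$. On
$\{\chi>0\}$ define
\[
 v(\nu)=\sup_{y\in\mathbb R}\|\Psi(\chi(\nu)+iy,\nu)\|_{L^1}.
\]
Cauchy's estimates show that $v$ is continuous. On $\{0<\chi<1\}$, the function
$\chi$ is locally the real part of a holomorphic function $\zeta$, and then
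$v(\nu)=\sup_y\|\Psi(\zeta(\nu)+iy,\nu)\|_{L^1}$. Hence $\log v$ is subharmonic
there. Since $v\le1$ everywhere and $v\le C\eps^{\theta/\theta_1}$ on $I$, the
maximum principle gives $\log v\le\chi\log(C\eps^{\theta/\theta_1})$. In
particular $\|\Psi(\theta_1,\nu_*)\|_{L^1}\le C\eps^\theta$, and we conclude
from \eqref{eq:mean} as before.

Theorem~\ref{thm:sharp} excludes $\theta>\gamma$. To exclude
$\theta>\omega(\nu_*)$, recall that the Green equilibrium measure of $I$ in
$\Omega$ has potential $V\omega$ for some $V>0$ \citep[Section~II.5]{saff}.
Take Blaschke products $B_n$ of $\Omega$, real on the real axis, whose $n$
zeros lie in $I$ and are asymptotically distributed according to this measure.
Then $|B_n|\le1$ and $n^{-1}\log|B_n(\nu_*)|\to-V\omega(\nu_*)$. Lower
semicontinuity of the Green kernel gives
$\limsup n^{-1}\log\max_I|B_n|\le-V$. Take $F(u,\nu)=B_n(\nu)\psi$.
\end{proof}

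\section{Optimal Learning Rates Outside the Training Distribution}
So far the model was given. We now ask what the best learning method can
achieve. Let $S$ be the closed ball of radius $R$ in $\X$. Let $\mathfrak H$
consist of the Borel maps $\G:\X\to\Y$ that agree on $S_\rho\cap\X$ with an
element of $\Hol(S_\rho)$ bounded by $1$. We observe
\[
 (U_i,Y_i),\qquad Y_i=\G(U_i)+\sigma\xi_i,\qquad i=1,\dots,n .
\]
Here $U_i\sim\mu$, the $\xi_i$ have a fixed centered Gaussian law on $\Y$ with
$\E\|\xi_i\|^2=1$, and all these variables are independent. The minimax risk of
prediction on an $H^r$-ball is
\[
 \mathcal R_n(\sigma)=\inf_{\widehat\G}\ \sup_{\G\in\mathfrak H}\
 \sup_{\|u\|_{H^r}\le R}\E\,\|\widehat\G(u)-\G(u)\| .
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $s,r>0$, and let $\gamma_r$ be as in \eqref{eq:point}. As $n\to\infty$,
uniformly in $\sigma\in[0,1]$,
\[
 \mathcal R_n(\sigma)=
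 \Big(\frac{\sigma^2+n^{-2s/d}}{n}\Big)^{\gamma_r/2}\,n^{o(1)} .
\]
\end{theorem}

In particular,
\[
 \mathcal R_n(0)=n^{-r/d+o(1)}\ \text{ for all }s\ge r,\qquad
 \mathcal R_n(1)=n^{-\min\left\{\frac r{2s+d},\,\frac{2s}{4s+d}\right\}+o(1)} .
\]
In the last exponent, one term decreases with $s$ and the other increases. They
balance at
\begin{equation}\label{eq:best}
 s_*=\tfrac14\big(2r-d+\sqrt{4r^2+d^2}\big)\in(r-d/4,\ r).
\end{equation}

The upper bound needs a preliminary estimator that is accurate in distribution.
We construct it from known ideas: expansions in dyadic blocks
\citep{cohendevore,lizhang} and the stability of least squares \citep{cdl}.

\begin{lemma}[Local regression]\label{lem:pilot}
Let $0<a_0<a$. There are $\rho'\in(0,\rho)$ and $C$ with the following
property. If $\|u\|_{H^r}\le R$ and
$\mathcal B=\{v\in\X:\|v-u\|<\rho'\}$, then some estimator $\widetilde\G$
satisfies
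\[
 \E\int_{\mathcal B}\|\widetilde\G-\G\|^2d\mu\le C(\sigma^2+n^{-2a_0})
 \qquad\text{for all }\G\in\mathfrak H .
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large. Fix $a_1\in(a_0,a)$ and $\delta>0$ with
$(1+\delta)a_0<a_1$. For a small $\tau\in(0,1)$ to be chosen, set
\[
 \rho'=\tfrac13\rho e^{-1/\tau},\qquad J=\lceil a\tau\log n\rceil,\qquad
 L=\lceil(a_0/a_1)\log_2n\rceil .
\]
The $H^r$-ball is compact in $\X$ and $\mu$ has full support, so
$\mu(\mathcal B)$ is bounded below uniformly in $u$.

\emph{Step 1: polynomial approximation.}
Let $\mathcal T$ be the Taylor polynomial of $\G$ at $u$ of degree $J$. On the
complex ball of radius $3\rho'$ about $u$, Cauchy's estimates give
$\|\G-\mathcal T\|\le e^{-J/\tau}\le n^{-a}$, and hence $\|\mathcal T\|\le2$.
Put $\ell(j)=\max\{0,\lceil\log_2(j/J)\rceil\}$ and consider the convex set
\[
 \mathcal C=\Big\{v\in\mathcal B:\ \sum_{j>J}4^{a_1\ell(j)}v_j^2\le\rho'^2\Big\}.
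\]
Under $\mu$, the vector $(2^{a_1\ell(j)}v_j)_{j>J}$ has total variance
$O(J^{-2a})$ and largest variance $O(J^{-2a-1})$. Gaussian concentration gives
$\mu(\mathcal B\setminus\mathcal C)\le\exp(-J^{1+2a}/C)$, which decays faster
than every power of $n$.

For $v\in\mathcal C$ and $|\zeta|\le2^{a_1}$, the point
$v^\zeta=\sum_j\zeta^{\ell(j)}v_j\phi_j$ lies within $3\rho'$ of $u$. Truncate
the power series of $\zeta\mapsto\mathcal T(v^\zeta)$ after order $L$, evaluate
at $\zeta=1$, and call the result $p_*(v)$. Cauchy's estimates give
\[
 \sup_{\mathcal C}\|\G-p_*\|\le n^{-a}+C2^{-a_1L}\le Cn^{-a_0}.
\]
The map $p_*$ is a $\Y$-valued combination of the monomials $v^\alpha$ with
$|\alpha|\le J$ and $\sum_j\alpha_j\ell(j)\le L$. At most $2^lJ$ indices have
$\ell(j)=l$. So the number $N$ of these monomials satisfies
\[
 N\le2^{J+(1+\delta)L}\prod_j\big(1-2^{-1-(1+\delta)\ell(j)}\big)^{-1}
 \le2^{(1+\delta)L}e^{C_\delta J},
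\]
where $C_\delta$ depends only on $\delta$.

\emph{Step 2: stability of least squares.}
Multiply these monomials by $\mathbf 1_{\mathcal C}$, and let
$\mathbf e(v)\in\mathbb R^N$ list an $L^2(\mu)$-orthonormal basis of their
span. The measure $\mu$ conditioned on $\mathcal C$ is log-concave. By the
Carbery--Wright inequality, every unit vector $x$ satisfies
$\int\langle x,\mathbf e\rangle^4d\mu\le K:=C_0^J/\mu(\mathcal C)$, with $C_0$
absolute. Fix $\tau$ so small that $KN\le Cn^{1-\delta'}$ for some $\delta'>0$.

The event $|\mathbf e|^2>4KN$ has probability at most $1/(4K)$. By
Cauchy--Schwarz, it contributes at most $\frac12$ to
$\int\langle x,\mathbf e\rangle^2d\mu=1$. Apply the matrix Chernoff bound to
$\mathbf e\mathbf e^{\top}\mathbf 1\{|\mathbf e|^2\le4KN\}$. It shows that
\begin{equation}\label{eq:gram}
 \frac1n\sum_i\mathbf e(U_i)\mathbf e(U_i)^{\top}\ge\frac14I
\end{equation}
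except with probability $N\exp(-n/(64KN))$, which also decays faster than every
power of $n$.

\emph{Conclusion.}
If \eqref{eq:gram} holds, let $\widetilde\G$ be the least-squares fit in this
span, with coefficients in $\Y$. Otherwise let $\widetilde\G=0$. In the first
case, the sample values of $\widetilde\G-p_*\mathbf 1_{\mathcal C}$ are an
orthogonal projection of the residuals of $p_*$. Hence
\[
 \int_{\mathcal C}\|\widetilde\G-p_*\|^2d\mu
 \le\frac4n\sum_{U_i\in\mathcal C}\|Y_i-p_*(U_i)\|^2 .
\]
The right side has expectation at most $C(\sigma^2+n^{-2a_0})$. Since
$\|\G\|\le1$ on $\mathcal B$, the set $\mathcal B\setminus\mathcal C$ and the
failure of \eqref{eq:gram} contribute negligibly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Steps 1--3 follow the principle of \citet{donoho} that a modulus of continuity
governs the estimation of a linear functional. Step 4 treats exact data.

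\emph{Step 1: weights in place of a density ratio.}
Fix $\theta<\gamma_r$, $a_0<a$ and a test input $u$. Let $\mathcal B$ be as in
Lemma~\ref{lem:pilot}. Apply \eqref{eq:point} with the set $\{u\}$ and the
radius $\rho'$. For every $\eta>0$ and every scalar
$f\in\Hol(\{u\}_{\rho'})$, it gives
\[
 |f(u)|\le C\eta^\theta M(f)+C\eta^{\theta-1}\int_{\mathcal B}|f|\,d\mu .
\]
By the Hahn--Banach theorem, $f\mapsto f(u)$ is a sum of two linear functionals
dominated by these two terms. The second is integration against a bounded
function $W$, which we extend by zero outside $\mathcal B$. Pairing with unit
vectors of $\Y$, we obtain
\[
 \|W\|_\infty\le C\eta^{\theta-1},\qquad
 \Big\|\G(u)-\int W\G\,d\mu\Big\|\le C\eta^\theta
 \quad\text{for all }\G\in\mathfrak H .
\]

\emph{Step 2: the upper bound.}
The risk is nonincreasing in $n$, so we may use $2n$ samples. Build
$\widetilde\G$ from the first $n$, and set
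\[
 \widehat\G(u)=\int W\widetilde\G\,d\mu
 +\frac1n\sum_{i=n+1}^{2n}W(U_i)\big(Y_i-\widetilde\G(U_i)\big).
\]
Given the first $n$ samples, its mean is $\int W\G\,d\mu$. By
Lemma~\ref{lem:pilot}, its variance is at most
$C\eta^{2\theta-2}(\sigma^2+n^{-2a_0})/n$. The choice
$\eta^2=(\sigma^2+n^{-2a_0})/n$ gives risk at most $C\eta^\theta$, uniformly in
$u$ and $\sigma$. Let $\theta\uparrow\gamma_r$ and $a_0\uparrow a$.

\emph{Step 3: the lower bound for $\sigma\ge n^{-a}$.}
Use the polynomials of Theorem~\ref{thm:sharp} with $\Sigma'=0$, multiplied by
a small constant. For every small $\eps>0$ they provide a polynomial $f$ and an
input $u$ with $\|u\|_{H^r}\le R$ such that
\begin{equation}\label{eq:signal}
 \sup_{S_\rho}|f|\le\tfrac12,\qquad \int f\,d\mu=0,\qquad
 \|f\|_{L^2(\mu)}\le\eps,\qquad |f(u)|\ge C^{-1}\eps^{\gamma_r}.
\end{equation}
Both $f$ and $u$ involve only coordinates $j\ge C^{-1}\eps^{-1/(2a+1/2)}$.

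Let $\psi$ be a leading unit eigenvector of the noise covariance. The laws of
the data under $\G=0$ and $\G=f\psi$ have Kullback--Leibler divergence at most
$Cn\eps^2/\sigma^2$. If $\eps$ is a small multiple of $\sigma/\sqrt n$, their
total variation distance is at most $\frac14$. Le Cam's two-point bound gives
$\mathcal R_n(\sigma)\ge C^{-1}(\sigma^2/n)^{\gamma_r/2}$.

\emph{Step 4: the lower bound for $\sigma<n^{-a}$.}
Noise can be simulated, so it suffices to treat $\sigma=0$. We hide $f$ behind
a random polynomial whose sample values act as noise. Fix an integer $k\ge4$;
constants may now depend on $k$. Let $D=\lceil n^{1/(k-1)}\rceil$, so that
$D^k\ge nD$. Define
\[
 x(v)=\bigotimes_{l=1}^k\big(v_j/\lambda_j\big)_{lD<j\le(l+1)D}
 \in\mathbb R^{D^k},\qquad
 \Phi(v)=\alpha\langle\mathbf g,x(v)\rangle,
\]
where $\mathbf g$ is a standard Gaussian tensor. A union bound over nets of the
$k$ unit spheres shows that, with probability $1-o(1)$, the norm of $\mathbf g$
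as a $k$-linear form is at most $C\sqrt D$. Complexification costs at most a
factor $2^k$. On $S_\rho$, each factor of $x(v)$ has norm at most
$CD^{a+1/2}$. So we can take $\alpha=C^{-1}D^{-k(a+1/2)-1/2}$ and have
$\sup_{S_\rho}|\Phi|\le\frac12$ with probability $1-o(1)$.

Let $x_i=x(U_i)$, let $\mathbf K$ be their Gram matrix, and let $\Pi_i$ project
onto the span of the $x_j$ with $j\ne i$. Each $|x_i|^2$ is a product of $k$
independent $\chi^2_D$ variables. With probability $1-o(1)$, all $n$ of these
products exceed $D^k/2$. For a fixed unit vector $e$, the variable
$\langle e,x_i\rangle$ is a Gaussian polynomial of degree $k$ with second
moment $1$. Condition on the other samples and apply hypercontractivity and
Minkowski's inequality. This gives $\E|\Pi_ix_i|^{2k}\le Cn^k$, whence
\[
 \Prob\Big(\max_i|\Pi_ix_i|^2>D^k/4\Big)\le Cn\,(n/D^k)^k\le C/D .
\]
Thus, with probability $1-o(1)$, the matrix $\mathbf K$ is invertible and
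\begin{equation}\label{eq:trace}
 \operatorname{tr}\mathbf K^{-1}=\sum_i|x_i-\Pi_ix_i|^{-2}\le4nD^{-k}.
\end{equation}

Now take $f$ and $u$ as in \eqref{eq:signal}, with
\[
 \eps=\tfrac14\alpha D^{k/2}n^{-1/2}\asymp n^{-\frac12-\frac{ka+1/2}{k-1}} .
\]
They involve only coordinates $j\ge C^{-1}n^{1/2}$, while $\Phi$ involves only
$j\le Cn^{1/3}$. For large $n$ it follows that $\Phi(u)=0$, and that
$\mathbf f=(f(U_i))_{i\le n}$ is independent of $\mathbf K$.

Compare the random targets $\Phi\psi$ and $(\Phi+f)\psi$. Given the inputs,
their scalar outputs have laws $\Nor(0,\alpha^2\mathbf K)$ and
$\Nor(\mathbf f,\alpha^2\mathbf K)$. By Pinsker's inequality, these are at
total variation distance at most
$(\mathbf f^{\top}\mathbf K^{-1}\mathbf f)^{1/2}/(2\alpha)$. The entries of
$\mathbf f$ are independent and centered, so
\[
 \E[\mathbf f^{\top}\mathbf K^{-1}\mathbf f\mid\mathbf K]
 \le\eps^2\operatorname{tr}\mathbf K^{-1}.
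\]
By \eqref{eq:trace}, the two laws of the data are at distance at most
$\frac14+o(1)$. For one of the two random targets, any given estimator therefore
errs at $u$ by at least $|f(u)|/2$ with probability at least $\frac38-o(1)$.
Both targets belong to $\mathfrak H$ with probability $1-o(1)$. Hence
$\mathcal R_n(0)\ge C^{-1}\eps^{\gamma_r}$. Letting $k\to\infty$ gives
$\mathcal R_n(0)\ge n^{-(a+1/2)\gamma_r-o(1)}$, as required.
\end{proof}

\section{Application to Burgers' Equation}
Let $\G_\nu$ be the time-one solution operator of
$\partial_tu+u\,\partial_xu=\nu\,\partial_x^2u$ on $\mathbb R/\mathbb Z$, acting
on mean-zero data. We check the hypotheses for this target and for two kinds of
model.

\paragraph{Holomorphy of the target.}
Let $p_\nu$ be the periodic heat kernel at time $\nu$. The Cole--Hopf formula is
\[
 \G_\nu(u)=-2\nu\,\frac{p_\nu'*e_u}{p_\nu*e_u},\qquad
 e_u(x)=\exp\Big(-\frac1{2\nu}\int_0^xu\Big).
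\]
If $u$ is complex and $\|\im u\|_{L^2}<2\nu$, then
$\re e_u\ge\cos(1)\,|e_u|$. Since $p_\nu$ is smooth and positive,
$|p_\nu^{(k)}|\le C_kp_\nu$ for each $k$. All the ratios
$(p_\nu^{(k)}*e_u)/(p_\nu*e_u)$ are therefore uniformly bounded. So $\G_\nu$ is
holomorphic and bounded on this entire tube, with values in any $H^t$. After
normalization it belongs to $\mathfrak H$.

Suppose now that $u$ is bounded, $\im u$ is small, and $\nu$ lies in a compact
interval of $(0,\infty)$. Then the denominator is uniformly bounded away from
zero. By uniform continuity it remains so for $\nu$ in a complex neighborhood of
the interval. This is the hypothesis of Theorem~\ref{thm:param}.

\paragraph{Encoder--decoder models.}
Let $S$ be a ball about the origin and let $\rho<2\nu$. Truncating the input
and output of $\G_\nu$ to finitely many modes preserves its bound. The truncated
map is a uniform limit of polynomials on the closure of $S_\rho$, by convexity
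and the Oka--Weil theorem. Polynomials are in turn locally uniform limits, over
$\mathbb C$, of shallow GELU networks, as one sees by taking difference
quotients in the weights. So there are networks whose errors $F$ have $M(F)$
bounded and $\eps(F)\to0$.

For example, the Burgers benchmark of \citet{li} uses a covariance proportional
to $(25-\partial_x^2)^{-2}$, for which $s=3/2$. Changing its amplitude gives
the exponent $6/7$. Testing with the covariance $(25-\partial_x^2)^{-1}$ gives
$2/7$.

\paragraph{Fourier neural operators.}
For FNOs we take $H^1$ as both the base space and the output space.
Appendix~\ref{app:fno} defines the layer norms used below.

\begin{corollary}\label{cor:fno}
Let $\mu,\mu'$ be fields on the circle of regularities $s,s'>1$. Fix $\nu>0$, a
depth, a bound $B$ on the layer norms, $0<p<1$, and
$0<\theta<(\min\{s,s'\}-1)/(s-3/4)$. There is a constant $C$ such that every
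FNO $\widehat\G$ with this depth and bound, with tanh or GELU activation, and
with any width and number of modes, satisfies
\[
 \|\G_\nu(u)-\widehat\G(u)\|_{H^1}\le
 C\Big(\int\|\G_\nu-\widehat\G\|_{H^1}\,d\mu\Big)^\theta
\]
with $\mu'$-probability at least $1-p$.
\end{corollary}

\begin{proof}
Let $S$ be an $H^1$-ball with $\mu'(S)\ge1-p/2$. By the Cole--Hopf formula and
Appendix~\ref{app:fno}, the error belongs to $\Hol(S_\rho)$, with $\rho$ and
$M$ uniform over these models. Apply Theorem~\ref{thm:main} with $s_0=1$,
$m=0$, $q=\min\{s,s'\}$, and $p/2$ in place of $p$.
\end{proof}

\section{Conclusions}
For bounded holomorphic errors, accuracy passes between mutually singular
Gaussian laws at the power \eqref{eq:gamma}. Each nontrivial term in that
formula is the regularity of a shift divided by the regularity at which the
classical change of measure becomes available. Errors of degree at most two
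already attain the worst case, and a simultaneous change of viscosity enters
through a minimum.

The minimax rates also bear on the design of training data. With exact outputs,
smooth samples support prediction on rough inputs at the rate $n^{-r/d}$, and
no other choice of $s$ improves this exponent. With noise, training inputs can
be too smooth or too rough, and \eqref{eq:best} gives the balance.

\section{Discussion and Future Work}
Our results identify exponents, and we report no experiments. The constants
involve the probability that a training input falls near a test input, so they
can be very large for distant test data or small viscosity. We have not decided
what happens at the endpoint $\theta=\gamma$.

Second, Theorem~\ref{thm:main} uses the error only on $S_\rho\cap\X$. It
therefore covers a Gaussian law conditioned on any set containing this region.
It does not cover test inputs outside a bounded training set, such as the ball
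used by \citet{hao}. The sharp exponent in that case remains open.

Finally, the constant in Corollary~\ref{cor:fno} depends on the layer norms,
and we do not show that training keeps them bounded. The estimator in
Theorem~\ref{thm:minimax} also includes a weighted correction that ordinary
training does not perform. It would be useful to know whether a
gradient-trained neural operator can reach the same rate.

\begin{thebibliography}{99}

\bibitem[Adcock et~al.(2026)]{abw}
B.~Adcock, S.~Brugiapaglia, and X.~Wang.
Into the danger zone: stable extrapolation in high-dimensional function and
operator learning. arXiv:2609.36709, 2026.

\bibitem[Bogachev(1998)]{bogachev}
V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[Brugiapaglia et~al.(2026)]{bfn}
S.~Brugiapaglia, N.~R. Franco, and N.~H. Nelsen.
A short tour of operator learning theory: Convergence rates, statistical
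limits, and open questions. arXiv:2603.00819, 2026.

\bibitem[Carbery and Wright(2001)]{cw}
A.~Carbery and J.~Wright.
Distributional and $L^q$ norm inequalities for polynomials over convex bodies
in $\mathbb R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.

\bibitem[Cohen et~al.(2013)]{cdl}
A.~Cohen, M.~A. Davenport, and D.~Leviatan.
On the stability and accuracy of least squares approximations.
\emph{Found. Comput. Math.}, 13:819--834, 2013.

\bibitem[Cohen and DeVore(2016)]{cohendevore}
A.~Cohen and R.~DeVore. Kolmogorov widths under holomorphic mappings.
\emph{IMA J. Numer. Anal.}, 36:1--12, 2016.

\bibitem[de~Hoop et~al.(2023)]{dehoop}
M.~V. de~Hoop, N.~B. Kovachki, N.~H. Nelsen, and A.~M. Stuart.
Convergence rates for learning linear operators from noisy data.
\emph{SIAM/ASA J. Uncertain. Quantif.}, 11:480--513, 2023.

\bibitem[Demanet and Townsend(2019)]{demanet}
L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions.
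\emph{Found. Comput. Math.}, 19:297--331, 2019.

\bibitem[Donoho and Liu(1991)]{donoho}
D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, III.
\emph{Ann. Statist.}, 19:668--701, 1991.

\bibitem[Edigarian and Poletsky(1997)]{edigarian}
A.~Edigarian and E.~A. Poletsky.
Product property of the relative extremal function.
\emph{Bull. Polish Acad. Sci. Math.}, 45:331--335, 1997.

\bibitem[Guerra et~al.(2025)]{guerra}
N.~Guerra, N.~H. Nelsen, and Y.~Yang.
Learning where to learn: Training data distribution optimization for
scientific machine learning. Preprint, 2025.

\bibitem[Hanneke and Kpotufe(2019)]{hanneke}
S.~Hanneke and S.~Kpotufe. On the value of target data in transfer learning.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Hao(2026)]{hao}
N.~Hao. Quantitative Sobolev approximation bounds for neural operators with
empirical validation on Burgers' equation. arXiv:2605.08170, 2026.

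\bibitem[Herrmann et~al.(2024)]{hsz}
L.~Herrmann, C.~Schwab, and J.~Zech.
Neural and spectral operator surrogates: unified construction and expression
rate bounds. arXiv:2207.04950, version of 2024.

\bibitem[Hoang et~al.(2026)]{hwz}
L.~D. Hoang, S.~Wang, and J.~Zech.
Minimax operator learning for holomorphic maps between Hilbert spaces.
arXiv:2610.07295, 2026.

\bibitem[Ingster and Suslina(2003)]{ingster}
Yu.~I. Ingster and I.~A. Suslina.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer, 2003.

\bibitem[Kalavasis et~al.(2024)]{kalavasis}
A.~Kalavasis, I.~Zadik, and M.~Zampetakis.
Transfer learning beyond bounded density ratios. Preprint, 2024.

\bibitem[Li and Zhang(2026)]{lizhang}
Y.~Li and G.~Zhang. Nearly optimal Kolmogorov widths under holomorphic
mappings. arXiv:2608.05581, 2026.

\bibitem[Li et~al.(2020)]{li}
Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart, and
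A.~Anandkumar. Fourier neural operator for parametric partial differential
equations. arXiv:2010.08895, 2020.

\bibitem[Saff and Totik(1997)]{saff}
E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}.
Springer, 1997.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12:389--434, 2012.

\end{thebibliography}

\appendix
\section{Standard Theorems}\label{app:tools}

\subsection{Two Constants and Three Lines}
Let $f$ be a holomorphic function with values in a Banach space, continuous up
to the boundary of its domain, with $\|f\|\le1$. If the domain is the disc
$|t|<T$ with $T>1$, and $\|f\|\le\eps$ on the real diameter, then
$\|f(i)\|\le\eps^{1-(4/\pi)\arctan(1/T)}$. If the domain is the strip
$0<\re z<1$, and $\|f\|\le\eps$ on $\re z=1$, then
$\|f(\theta)\|\le\eps^\theta$ for $0<\theta<1$.

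\subsection{Moments of Polynomials}
Let $f$ be a real polynomial of degree at most $J$ in finitely many variables.
Under any log-concave probability measure, $\E f^4\le C_0^J(\E f^2)^2$ with an
absolute constant $C_0$ \citep{cw}. Under a Gaussian measure,
hypercontractivity gives $\|f\|_{L^p}\le(p-1)^{J/2}\|f\|_{L^2}$ for $p\ge2$
\citep{bogachev}.

\subsection{Matrix Chernoff Bound}
Let $A_1,\dots,A_n$ be independent, identically distributed symmetric
$N\times N$ matrices with $0\le A_i\le LI$ and $\E A_i\ge\frac12I$. Then
$n^{-1}\sum_iA_i\ge\frac14I$ with probability at least $1-Ne^{-n/(16L)}$
\citep{tropp}.

\section{Fourier Neural Operators}\label{app:fno}
An FNO on the circle is a composition of layers
\[
 v\mapsto\varphi(Wv+\kappa*v+\beta),
\]
where $W$ is a matrix, $\kappa$ is a matrix-valued trigonometric polynomial,
and $\beta$ is a vector. The activation $\varphi$ is omitted in the lifting and
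output layers. Equip the channels with the maximum norm, and matrices with the
induced norm. The \emph{layer norm} is $|W|+\int|\kappa|+|\beta|$.

Both tanh and GELU are real on the real axis and holomorphic in the strip
$|\im z|<1$, where $|\varphi'|\le K$ for some $K\ge1$. In this strip
$|\im\varphi(z)|\le K|\im z|$. A layer of norm at most $B\ge1$ therefore
increases each of $\|\im v\|_{L^\infty}$ and $\|\partial_xv\|_{L^2}$ by a factor
of at most $KB$. It maps $\|v\|_{L^\infty}$ to at most
$KB(1+\|v\|_{L^\infty})$.

Suppose there are $\ell$ layers and $\|\im u\|_{L^\infty}<(KB)^{-\ell}$. Then
every argument of $\varphi$ stays in the strip. Since $H^1$ embeds in
$L^\infty$, the FNO is a bounded holomorphic map into $H^1$ on a complex
neighborhood of each $H^1$-ball. The radius of this neighborhood and the bound
depend only on the ball, $\varphi$, $\ell$ and $B$.

\end{document}
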